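\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\clip}[1]{\langle #1\rangle}

\title{Covariate Balancing with Optimal Normal Approximation for the Local Average Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small
This paper determines how close an estimator of the local average treatment effect can be to its efficient normal limit. Heiler (2020) obtains that limit, without a rate, for balancing weights when the instrument propensity score has $7r$ derivatives in $r$ covariates. We let the score and the reduced form regressions have any H\"older orders $q,s>0$ with $q+s>r/2$, and let the share of compliers be at least $\gamma$. Under conditions on the conditional moments, we construct exactly balancing weights for which the Kolmogorov distance to the efficient normal law is at most of order
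\[
\frac{1}{\gamma\sqrt n}+n^{-\frac{2q}{2q+r}}+n^{-\frac{2s}{2s+r}}+n^{-\frac{2q+2s-r}{2q+2s+2r}} .
\]
We prove that this order, capped at one, is minimax among all estimators. The weights use only the covariates and the instrument, and the covariate density need not be smooth. An associated confidence set has a coverage error bound that does not depend on the strength of the instrument.
\end{abstract}

\section{Introduction}

Causal conclusions drawn from instrumental variables usually rest on a normal approximation. If the instrument is valid only given covariates and no functional forms are imposed, several unknown functions must be estimated along the way, and a limit theorem does not reveal how much accuracy this costs. This paper finds the exact order of that cost for the local average treatment effect (LATE) and shows that balancing weights can keep it at its minimum.

Our starting point is Theorem 4.1 of Heiler (2020). It states that an inverse probability weighting estimator which exactly balances a growing power series is asymptotically normal with the efficient variance. With $r$ covariates, it asks for $q\geq 7r$ derivatives of the instrument propensity score and one derivative of the reduced form regressions. We keep exact balance and the principle that the weights use neither outcomes nor treatments, but we compute the weights differently. The theorem is then strengthened in three respects. First, the smoothness requirement drops to $q+s>r/2$, where $s$ is the smoothness of the regressions. Second, under stronger moment conditions, convergence in distribution becomes a uniform Berry--Esseen bound that is explicit in the share of compliers. Third, no estimator of any kind satisfies a bound of smaller order. The last two points are the main contribution.

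The upper bound exploits that the weights are fixed once covariates and instruments are given. The outcome noise is then a sum of independent terms, and it smooths the distribution of everything else. Errors in the weights therefore enter the distribution function essentially through their squares. The lower bound reverses this reasoning. An estimator whose law is within $\delta$ of the efficient normal law must be within order $\sqrt\delta$ of the efficient score, and this score depends on features of the model that cannot be learned that well.

The LATE goes back to Imbens and Angrist (1994). Abadie (2003) and Fr\"olich (2007) treat conditionally independent instruments, and the latter derives the efficiency bound. Donald et al.\ (2014) attain the bound with the series logit method of Hirano et al.\ (2003). Heiler (2020) replaces the likelihood step with the balancing conditions of Imai and Ratkovic (2014) and Zhao (2019); see also S{\l}oczy\'nski et al.\ (2022). Balance of each group with the full sample, which we use, appears in Chan et al.\ (2016). Our building blocks are the weights implied by least squares series imputation (Imbens et al., 2005; Han and Ding, 2026). We combine them by the generalized jackknife (Schucany et al., 1971), which has been used for smooth functionals by Jiao and Han (2020) and Koltchinskii and Li (2023). Cattaneo et al.\ (2019) use a jackknife to remove the bias caused by many covariates.

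The condition $q+s>r/2$ is known from first order theory. For a mean with data missing at random, Robins et al.\ (2009) show that root-$n$ estimation is impossible if $q+s<r/2$. Liu et al.\ (2017) attain efficiency for $q+s>r/2$ with higher order influence functions, without smoothness of the density, and this carries over to the LATE by the delta method. Less is known about the speed of convergence. Chernozhukov et al.\ (2023) give Berry--Esseen bounds for debiased machine learning in which the root mean squared errors of the nuisance estimates appear. Shi et al.\ (2024) give bounds for matching, and Qiu (2025) for randomized trials. Closest to our question are Newey and Robins (2018), who seek the smallest remainder in the asymptotically linear expansion. Their benchmark exceeds our nonparametric error by a power of $n$ for every $(q,s)$; see Section \ref{sec_main}. Minimax theory for second order terms was developed for quadratic risk in a different model by Dalalyan et al.\ (2006). We know of no published lower bound, valid for all estimators, that describes how the accuracy of the efficient normal approximation for a treatment effect depends on smoothness.

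Section \ref{sec_id} fixes the setting and Section \ref{sec_est} defines the weights. Section \ref{sec_prop} states the main results. Section \ref{sec_ext} extends them to inference with an estimated variance, and Section \ref{sec_con} concludes. The proofs are in the Appendix.

\section{Identification and Balancing Conditions}\label{sec_id}

We observe $n$ independent copies of $(Y,D,Z,X)$, where $Y$ is a real outcome, $D$ a binary treatment, $Z$ a binary instrument, and $X\in[0,1]^r$. In terms of potential treatments and outcomes, $D=D(Z)$ and $Y=Y(D,Z)$. The usual identifying assumptions are the following.
{\itshape\begin{enumerate}
\item[A.1)] (Independence) Given $X$, the instrument is independent of the potential treatments and outcomes.
\item[A.2)] (Exclusion) $Y(d,1)=Y(d,0)=:Y(d)$ for $d=0,1$.
\item[A.3)] (Monotonicity) $D(1)\geq D(0)$.
\item[A.4)] (Relevance) $P(D(1)>D(0))>0$.
\end{enumerate}}
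Write $S=2Z-1$, $\pi_z(x)=P(Z=z|X=x)$, $m_z(x)=E[Y|X=x,Z=z]$, and $\mu_z(x)=E[D|X=x,Z=z]$. The scores $\pi_z$ will be bounded away from zero. For a response $U$, define the reduced form contrast
\begin{equation}
\Delta(U)=E\bigg[\frac{SU}{\pi_Z(X)}\bigg],\qquad\text{and put}\qquad \Gamma=\Delta(D),\qquad \tau=\frac{\Delta(Y)}{\Gamma}.
\end{equation}
Under A.1--A.4, $\Gamma$ is the share of compliers and $\tau=E[Y(1)-Y(0)|D(1)>D(0)]$ is the LATE. With $\sigma_z^2(x)=\Var(Y-\tau D|X=x,Z=z)$, the efficiency bound (Fr\"olich, 2007) is $V=\Omega/\Gamma^2$, where
\begin{equation}
\Omega=E\big[\{m_1(X)-m_0(X)-\tau(\mu_1(X)-\mu_0(X))\}^2\big]+\sum_{z=0,1}E\bigg[\frac{\sigma_z^2(X)}{\pi_z(X)}\bigg].
\end{equation}
We measure the distance of an estimator $\tilde\tau$ from the efficient limit under the law $P$ by
\begin{equation}
d_n(\tilde\tau,P)=\sup_{x\in\mathbb R}\Big|P\big(\sqrt{n}(\tilde\tau-\tau)\leq x\sqrt V\big)-\Phi(x)\Big|,
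\end{equation}
where $\Phi$ is the standard normal distribution function. This distance reacts to bias, to excess variance, and to nonnormality. For $V>0$, the conclusion of Heiler's theorem is that $d_n\to0$ at each fixed $P$.

Inverse probability weights satisfy $E[\one(Z=z)f(X)/\pi_z(X)]=E[f(X)]$. We look for weights $\hat w_i$ that satisfy the sample version
\begin{equation}\label{eq_bal}
\sum_{i=1}^nZ_i\hat w_if(X_i)=\sum_{i=1}^n(1-Z_i)\hat w_if(X_i)=\sum_{i=1}^nf(X_i)
\end{equation}
for all $f$ in a large linear space.

\section{The Local Balancing Estimator}\label{sec_est}

Fix $q,s>0$ with $q+s>r/2$ and define
\begin{equation}\label{eq_kappa}
\kappa=\min\Big\{r,\ 2q,\ 2s,\ \frac{2q+2s-r}{3}\Big\},\qquad \rho_n=n^{-\kappa/(\kappa+r)}.
\end{equation}
Set $1/h=\lceil n^{1/(\kappa+r)}\rceil$, $\ell=\lceil\max(q,s)\rceil-1$, and $J=\lceil1+r/\kappa\rceil$. Partition $[0,1]^r$ into $K=h^{-r}$ cubes $C_j$ with side $h$ and lower corners $x_j$. For $x\in C_j$, let $\phi(x)$ be the vector of monomials in $(x-x_j)/h$ of total degree at most $\ell$, and write $\phi_i=\phi(X_i)$. Let $\mathcal F$ be the space of functions that are polynomials of degree at most $\ell$ on each cube.

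The weights are computed separately in each cube. For a set $I$ of units from one cube, let
\begin{equation}\label{eq_lambda}
\Sigma_z(I)=\frac1{|I|}\sum_{i\in I}\one(Z_i=z)\phi_i\phi_i',\qquad
\lambda_z(I)=\Sigma_z(I)^{-1}\frac1{|I|}\sum_{i\in I}\phi_i .
\end{equation}
If $\Sigma_z(I)$ has an eigenvalue below $1/n$, set $\lambda_z(I)=0$ instead. Apart from this exception, the numbers $\phi_i'\lambda_{Z_i}(I)$ are the weights with the smallest sum of squares that balance $\phi$ within $I$.

These weights are fitted on the units to which they are applied. This causes a bias, which has an expansion in powers of $1/|I|$. We cancel its leading terms by combining sets of different sizes. Suppose the cube contains $N\geq2J^2$ units, and place them on a circle in the order of their indices. For $k=1,\dots,J$, let $M_k=\lfloor N/k\rfloor$ and let $\mathcal I_k$ be the list of the $N$ arcs of $M_k$ consecutive units, one for each starting point. Every unit lies in exactly $M_k$ of these arcs. Define
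\begin{equation}\label{eq_w}
\hat w_i=\sum_{k=1}^J\frac{\omega_k}{M_k}\sum_{I\in\mathcal I_k:\,i\in I}\phi_i'\lambda_{Z_i}(I),\qquad
\omega_k=\prod_{l\neq k}\frac{M_k}{M_k-M_l}.
\end{equation}
In cubes with fewer than $2J^2$ units, set $\hat w_i=0$. The $\omega_k$ are the Lagrange coefficients for extrapolation from the nodes $1/M_k$ to zero, and $|M_k-M_l|\geq N/(2J^2)$ for $k\ne l$. Hence
\begin{equation}\label{eq_omega}
\sum_k\omega_k=1,\qquad \sum_k\omega_kM_k^{-m}=0\quad(1\leq m<J),\qquad |\omega_k|\leq(2J^2)^{J-1}.
\end{equation}
Summing the balance equations of the arcs shows that \eqref{eq_bal} holds for all $f\in\mathcal F$ whenever neither exception occurs. The estimator is
\begin{equation}\label{eq_tau}
\hat\tau=\frac{\hat\Delta(Y)}{\hat\Delta(D)},\qquad \hat\Delta(U)=\frac1n\sum_{i=1}^nS_i\hat w_iU_i,
\end{equation}
with $\hat\tau=0$ if the denominator vanishes.

\section{Statistical Properties of the Local Balancing Estimator}\label{sec_prop}

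\subsection{Finite Sample Balance and First Order Efficiency}

Fix a constant $B\geq30$. For $t>0$, let $H(t)$ be the set of functions on $[0,1]^r$ whose partial derivatives of orders $0,\dots,\lceil t\rceil-1$ are bounded by $B$, and whose derivatives of the highest of these orders are H\"older continuous with exponent $t-\lceil t\rceil+1$ and constant $B$. Let $H(0)$ be the set of measurable functions bounded by $B$. Fix any $p$ with
\begin{equation}\label{eq_p}
\max(\kappa-q,0)\leq p\leq q,
\end{equation}
which is possible because $\kappa\leq2q$. For $0<\gamma\leq1$, let $\cP(\gamma)$ be the set of laws of $(Y,D,Z,X)$ that satisfy the following conditions for $z=0,1$.
{\itshape\begin{enumerate}
\item[B.1)] $X$ has a density on $[0,1]^r$ with values in $[1/B,B]$.
\item[B.2)] $m_z,\mu_z\in H(s)$.
\item[B.3)] $\pi_z\in H(q)$ and $\pi_z\geq1/B$.
\item[B.4)] $E[Y^4|X,Z]\leq B$, $\sigma_z^2\geq1/B$, and $\sigma_z^2\in H(p)$.
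\item[B.5)] $\Gamma\geq\gamma$ and $|\tau|\leq B$.
\end{enumerate}}
Assumption B.1 allows a discontinuous density. In B.2 and B.3, either order may be arbitrarily small if the other compensates. Assumption B.4 is needed only for the rate. It requires no smoothness of the conditional variance if $q\geq\min(r,2s)$, since $p=0$ is then allowed. This includes the case $q\geq 7r$. The choice $p=\min(q,s)$ is always allowed. The bound $\gamma$ in B.5 may depend on $n$.

\begin{prop}\label{prop_first}
Under B.1 and B.3, with probability at least $1-C/n$, all weights lie in $(1,2B]$ and \eqref{eq_bal} holds for all $f\in\mathcal F$. Here $C$ depends only on $(r,q,s,B)$. For any fixed law with B.1--B.3, $\Gamma>0$, and $E[Y^2]<\infty$,
\[
\sqrt n(\hat\tau-\tau)\overset{d}{\rightarrow}\mathcal N(0,V).
\]
\end{prop}

Thus, with high probability, the weights are reciprocals of probabilities and are normalized in each instrument group. For a rectangular support, as in Hirano et al.\ (2003), the proposition yields the conclusion of Heiler's theorem for $\hat\tau$ under weaker assumptions.

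\subsection{The Optimal Rate of Normal Approximation}\label{sec_main}

\begin{theorem}[Optimal Balancing]\label{thm}
Let $q,s>0$ with $q+s>r/2$, and let $p$ satisfy \eqref{eq_p}. There are positive constants $c$, $C$, $n_0$, depending only on $(r,q,s,p,B)$, such that for all $n\geq n_0$ and all $\gamma\in(0,1]$:
\begin{enumerate}
\item the balancing estimator \eqref{eq_tau} satisfies
\[
\sup_{P\in\cP(\gamma)}d_n(\hat\tau,P)\leq C\min\Big\{1,\ \rho_n+\frac1{\gamma\sqrt n}\Big\};
\]
\item every estimator $\tilde\tau$ satisfies
\[
\sup_{P\in\cP(\gamma)}d_n(\tilde\tau,P)\geq c\min\Big\{1,\ \rho_n+\frac1{\gamma\sqrt n}\Big\},
\]
even if the supremum is restricted to laws that are generated under A.1--A.4 and have uniformly distributed covariates.
\end{enumerate}
\end{theorem}

The two bounds agree up to constants, with no logarithmic gap. The competitors in part 2 may use outcome models and may know the covariate density. Restricting attention to exactly balancing weights built from $(X_i,Z_i)$ therefore costs nothing in the rate. For $\gamma=1$ we have $D=Z$, and the theorem gives the optimal rate for the average treatment effect under selection on observables. Table \ref{tab} lists the four regimes of $\rho_n$.

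\begin{table}[ht]\centering
\caption{The Optimal Rate for a Fixed Share of Compliers}\label{tab}
\small
\begin{tabular}{lll}\toprule
Smoothness & $\rho_n$ & Source of the lower bound\\ \midrule
$\min(q,s)\geq r/2$ and $q+s\geq2r$ & $n^{-1/2}$ & skewness\\
$s\leq r/2$ and $q\geq2s+r/2$ & $n^{-2s/(2s+r)}$ & rough regressions\\
$q\leq r/2$ and $s\geq2q+r/2$ & $n^{-2q/(2q+r)}$ & rough score and variance\\
all other cases with $q+s>r/2$ & $n^{-(2q+2s-r)/(2q+2s+2r)}$ & confounding at fine scales\\ \bottomrule
\end{tabular}
\end{table}

For fixed $\gamma$, the accuracy $n^{-1/2}$ of a sample mean is attainable if and only if $\min(q,s)\geq r/2$ and $q+s\geq2r$. This threshold for $q+s$ is four times the one for first order efficiency. Under Heiler's smoothness conditions, $q\geq7r$ and $s=1$, the optimal rate is $n^{-1/2}$ for $r\leq2$ and $n^{-2/(r+2)}$ for $r\geq2$. A shrinking share of compliers leaves the rate unchanged exactly as long as $\gamma$ is at least of order $1/(\sqrt n\rho_n)$.

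The number of balancing constraints is of order $K\asymp n\rho_n\geq\sqrt n$, whereas Heiler's theorem allows fewer than $n^{1/9}$. Our choice of $K$ minimizes the order of
\[
n^{-1/2}+\sqrt nK^{-(q+s)/r}+K^{-2q/r}+K^{-2s/r}+K/n .
\]
The benchmark remainder of Newey and Robins (2018), which they describe as the fastest known, is
\[
\sqrt nK^{-(q+s)/r}+K^{-q/r}+K^{-s/r}+\sqrt{K/n}.
\]
Its last three terms are squared in our bound. Even if that remainder were optimized over $K$ and converted into a Kolmogorov bound without loss, it would exceed $\rho_n$ by a power of $n$. For $r=2$, $q=14$, and $s=1$ it is $n^{-1/4}$, whereas $\rho_n=n^{-1/2}$.

\section{Extension to Inference with an Estimated Variance}\label{sec_ext}

Theorem \ref{thm} standardizes by the unknown $V$. For feasible inference we invert a test in the manner of Anderson and Rubin (1949), which also removes the dependence on $\gamma$. For a candidate value $t$, put $U_i=Y_i-tD_i$. Let $\hat g_z$ be the least squares fit of $U_i$ on $\mathcal F$ among units with $Z_i=z$, with the Moore--Penrose inverse used if necessary. Define
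\begin{equation}
\hat\Omega(t)=\frac1n\sum_{i=1}^n\Big[\hat w_i^2\{U_i-\hat g_{Z_i}(X_i)\}^2+\{\hat g_1(X_i)-\hat g_0(X_i)\}^2\Big].
\end{equation}

\begin{prop}\label{prop_ar}
For $x>0$, let $\mathcal C_x=\{t:\ n\hat\Delta(Y-tD)^2\leq x^2\hat\Omega(t)\}$. There is a constant $C$, depending only on $(r,q,s,p,B)$, such that
\[
\sup_{0<\gamma\leq1}\ \sup_{P\in\cP(\gamma)}\big|P(\tau\in\mathcal C_x)-(2\Phi(x)-1)\big|\leq C(1+x)\rho_n .
\]
Moreover, $\hat\Omega(\tau)=\Omega+O_p(\rho_n)$ uniformly over these laws.
\end{prop}

Since $\hat\Omega(t)$ is quadratic in $t$, the set $\mathcal C_x$ is found by solving one quadratic inequality.

\section{Concluding Remarks}\label{sec_con}

We have found the minimax distance between an estimator of the LATE and its efficient normal limit as a function of the two smoothness orders and the share of compliers. It is attained by exactly balancing weights that are available in closed form.

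Several questions remain. The cube size depends on $(q,s)$, and we have not studied a data driven choice or the size of the constants. We make no claim that the tailored loss estimator of Heiler (2020) attains the rate. Finally, the variance smoothness is confined to \eqref{eq_p}. For $p>q$, the proofs still give the optimal rate except in the third row of Table \ref{tab}, because all other lower bounds use constant variances. That row for $p>q$, and the case $p<\kappa-q$, are not settled here.

\appendix
\section{Proofs}

Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $(r,q,s,p,B)$, and $n$ is large. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable and $\mathbb P_n$ for the sample average. The \emph{design} is $(X_i,Z_i)_{i\leq n}$. We use the classical Berry--Esseen inequality: for independent centered $W_i$ whose variances sum to one, the distribution function of $\sum_iW_i$ is uniformly within $C\sum_iE|W_i|^3$ of $\Phi$ (Feller, 1971, Section XVI.5).

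\subsection{Properties of the Weights}

Put $\rho=\rho_n$ and $\nu=n/K$. Since $h^\kappa\asymp\rho$ and $\sqrt n\asymp h^{-(\kappa+r)/2}$, \eqref{eq_kappa} and \eqref{eq_p} give
\begin{equation}\label{a_rates}
\nu\asymp1/\rho,\qquad \nu^{-J}\lesssim1/n,\qquad n^{-1/2}+h^{2q}+h^{2s}+h^{q+p}+\sqrt n\,h^{q+s}\lesssim\rho .
\end{equation}
Let $N_j$ be the number of units in $C_j$, and let $E_j$ denote expectation given $X\in C_j$. By B.1 and B.3, the matrices $\Sigma_z=E_j[\pi_z\phi\phi']$ have eigenvalues at least $2c_0$ for a constant $c_0>0$. We suppress their index $j$. The orthogonal projection onto $\mathcal F$ in $L^2(\pi_z\,dP_X)$ is $\Pi_zf=\phi'\Sigma_z^{-1}E_j[\pi_z\phi f]$ on $C_j$. It is bounded in the supremum norm, uniformly in $h$. Comparison with a Taylor polynomial on each cube gives
\begin{equation}\label{a_approx}
\sup|f-\Pi_zf|\lesssim h^t
\end{equation}
for $f$ in a constant multiple of $H(t)$, where $0\leq t\leq\ell+1$. Define
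\[
u_z=\Pi_z(1/\pi_z)=\phi'\lambda_z,\qquad \lambda_z=\Sigma_z^{-1}E_j[\phi],\qquad \bar w_i=u_{Z_i}(X_i).
\]
By \eqref{a_approx}, $\sup|u_z-1/\pi_z|\lesssim h^q$.

\begin{lemma}\label{lem_w}
There is an event $\cE$, determined by the design, with $P(\cE^c)\lesssim1/n$, on which $N_j\asymp\nu$ for all $j$, all matrices $\Sigma_z(I)$ used in \eqref{eq_w} have eigenvalues at least $c_0$, and $\max_i|\hat w_i-\bar w_i|\lesssim\nu^{-1/4}$. For a nonrandom function $f(x,z)$ with $|f|\leq1$, put $Q(f)=n^{-1}\sum_i(\hat w_i-\bar w_i)f(X_i,Z_i)$. Then:
\begin{enumerate}
\item[(a)] $\|(\hat w_i-\bar w_i)\one_\cE\|_4\lesssim\nu^{-1/2}$;
\item[(b)] $\|Q(f)\one_\cE\|_2\lesssim n^{-1/2}$;
\item[(c)] $\|Q(f)\one_\cE\|_2\lesssim(n\nu)^{-1/2}$ if $E_j[\one(Z=z)\phi f]=0$ for all $j$ and $z$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} By Chernoff's bound, the event $\cE_0$ that $\nu/(2B)\leq N_j\leq2B\nu$ for all $j$ fails with probability at most $2Ke^{-c\nu}$. Condition on the cube membership of all units, and assume $\cE_0$. The arcs are now fixed, different cubes are independent, and units within a cube are i.i.d.

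Consider an arc $I$ of size $M\asymp\nu$. Put
\[
\bar f_z(I)=\frac1M\sum_{i\in I}\one(Z_i=z)\phi_if(X_i,Z_i),\qquad T_z(I)=(\lambda_z(I)-\lambda_z)'\bar f_z(I).
\]
Let $\Upsilon$ collect the deviations of $\Sigma_z(I)$, $M^{-1}\sum_{i\in I}\phi_i$, and $\bar f_z(I)$ from their expectations. It is a mean of $M$ bounded, centered, i.i.d.\ vectors of fixed dimension. Hoeffding's inequality gives $P(|\Upsilon|>t)\leq Ce^{-cMt^2}$. On a ball of fixed radius around $\Upsilon=0$, the matrix $\Sigma_z(I)$ has eigenvalues at least $c_0$. On that ball, $\lambda_z(I)-\lambda_z$ and $T_z(I)$ are smooth functions of $\Upsilon$ that vanish at zero and have bounded derivatives of each fixed order. Outside the ball they are $O(n)$, by the truncation in \eqref{eq_lambda}, and this case has probability smaller than any power of $1/n$. Therefore
\begin{equation}\label{a_lam}
\|\lambda_z(I)-\lambda_z\|_4\lesssim\nu^{-1/2}.
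\end{equation}

Let $\cE$ be the part of $\cE_0$ on which, for every arc and both $z$, the eigenvalue bound holds and $|\lambda_z(I)-\lambda_z|\leq\nu^{-1/4}$. There are $Jn$ arcs, so $P(\cE^c)\lesssim ne^{-c\sqrt\nu}\lesssim1/n$. By \eqref{eq_omega},
\[
\hat w_i-\bar w_i=\sum_k\frac{\omega_k}{M_k}\sum_{I\in\mathcal I_k:\,i\in I}\phi_i'(\lambda_{Z_i}(I)-\lambda_{Z_i}).
\]
This gives the uniform bound and, with \eqref{a_lam}, part (a). It also gives $Q(f)=\sum_jQ_j$, where
\[
Q_j=\frac1n\sum_z\sum_k\omega_k\sum_{I\in\mathcal I_k}T_z(I)
\]
is computed from cube $j$.

Expand $T_z(I)$ in $\Upsilon$ to degree $2J-1$. The remainder has expectation $O(M^{-J})$. The expectation of a monomial in $\Upsilon$ of degree $m\geq1$ is a sum over the partitions of its $m$ factors into blocks of size at least two. A partition with $b\leq m/2$ blocks contributes $M(M-1)\cdots(M-b+1)/M^m$ times a bounded number that does not depend on $M$. Hence
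\[
ET_z(I)=\sum_{m=1}^{J-1}a_{z,m}M^{-m}+O(M^{-J}),
\]
with the same coefficients $a_{z,m}$ for all arcs of the cube. By \eqref{eq_omega}, $|EQ_j|\lesssim(N_j/n)\nu^{-J}$, so $|EQ(f)|\lesssim1/n$.

By \eqref{a_lam}, $\|T_z(I)\|_2\lesssim\nu^{-1/2}$ and $\|Q_j\|_2\lesssim\sqrt\nu/n$. Independence of the cubes yields $\Var Q(f)\lesssim K\nu/n^2=1/n$, which proves (b). In case (c), $\bar f_z(I)$ is centered, so $\|\bar f_z(I)\|_4\lesssim\nu^{-1/2}$ and $\|T_z(I)\|_2\lesssim1/\nu$. Then $\Var Q(f)\lesssim K/n^2=1/(n\nu)$. All bounds are uniform in the cube memberships on $\cE_0$. \hfill$\square$

\medskip
On $\cE$, neither exception in Section \ref{sec_est} occurs, so \eqref{eq_bal} holds for all $f\in\mathcal F$. Since $B/(B-1)\leq1/\pi_z\leq B$, we also have on $\cE$
\begin{equation}\label{a_unif}
\max_i|\hat w_i-1/\pi_{Z_i}(X_i)|\lesssim\nu^{-1/4}+h^q,\qquad 1<\hat w_i\leq2B .
\end{equation}

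\subsection{Proof of Theorem \ref{thm}, Part 1}

\subsubsection{Representation of the Reduced Forms}

Let $U=D$, or $U=Y-tD$ with $|t|\leq B+1$. Let $g_z(x)$ and $v_z(x)$ be the mean and variance of $U$ given $X=x$ and $Z=z$. Put
\[
g=g_1-g_0,\qquad \varepsilon_i=U_i-g_{Z_i}(X_i),\qquad \eta_z=g_z-\Pi_zg_z .
\]
Then $\sup|\eta_z|\lesssim h^s$ and $E_j[\one(Z=z)\phi\eta_z]=0$. Applying \eqref{eq_bal} to $\Pi_zg_z$ gives, on $\cE$,
\begin{equation}\label{a_dec}
\sqrt n\{\hat\Delta(U)-\Delta(U)\}=W+L+R,
\end{equation}
where
\begin{align*}
W&=\frac1{\sqrt n}\sum_iS_i\hat w_i\varepsilon_i, &
R&=\frac1{\sqrt n}\sum_i(\hat w_i-\bar w_i)S_i\eta_{Z_i}(X_i),\\
L&=\frac1{\sqrt n}\sum_i\{g(X_i)-\Delta(U)+\zeta_i\}, &
\zeta_i&=\sum_z(2z-1)\{\one(Z_i=z)u_z(X_i)-1\}\eta_z(X_i).
\end{align*}
The $\zeta_i$ are i.i.d.\ with $|\zeta_i|\lesssim h^s$. Because $|\pi_zu_z-1|\lesssim h^q$, they satisfy $|E[\zeta_i|X_i]|\lesssim h^{q+s}$. Together with \eqref{a_rates} and Lemma \ref{lem_w}(c), this gives
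\begin{equation}\label{a_LR}
|EL|\lesssim\rho,\qquad \Var L=\Var g(X)+O(\rho),\qquad \|R\one_\cE\|_2\lesssim h^s\nu^{-1/2}\lesssim\rho .
\end{equation}

\subsubsection{Normal Approximation of the Reduced Forms}

Given the design, $W$ has mean zero and variance $\hat\sigma^2=\mathbb P_n[\hat w^2v_Z]$. Define
\[
\bar\sigma^2=\sum_zE[\pi_zu_z^2v_z],\qquad \Omega_h(U)=\Var g(X)+\bar\sigma^2 .
\]
We have
\[
\hat\sigma^2-\bar\sigma^2=(\mathbb P_n-E)[\bar w^2v_Z]+2\mathbb P_n[(\hat w-\bar w)\bar wv_Z]+\mathbb P_n[(\hat w-\bar w)^2v_Z].
\]
Parts (b) and (a) of Lemma \ref{lem_w} bound the last two terms, so
\begin{equation}\label{a_sig}
\|(\hat\sigma^2-\bar\sigma^2)\one_\cE\|_2\lesssim n^{-1/2}+1/\nu\lesssim\rho .
\end{equation}

Suppose now that $v_0,v_1\geq1/(2B)$. Then $\bar\sigma^2\geq1/(2B)$, and the same holds for $\hat\sigma^2$ on $\cE$. The map $(y,v)\mapsto\Phi(y/\sqrt v)$ is Lipschitz on $\mathbb R\times[1/(2B),\infty)$. By \eqref{a_LR} and \eqref{a_sig}, uniformly in $x$,
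\begin{equation}\label{a_smooth}
E\Big[\one_\cE\Phi\Big(\frac{x-L-R}{\hat\sigma}\Big)\Big]
=E\,\Phi\Big(\frac{x-L}{\bar\sigma}\Big)+O(\rho)
=\Phi\bigg(\frac{x}{\sqrt{\Omega_h(U)}}\bigg)+O(\rho).
\end{equation}
For the second equality, note that the middle expectation is the distribution function of $L+\bar\sigma n^{-1/2}\sum_ie_i$, where the $e_i$ are standard normal and independent of each other and of the data. This is a normalized i.i.d.\ sum with bounded third moments and variance bounded below. The Berry--Esseen inequality and \eqref{a_LR} give the claim.

On $\cE$, the weights are bounded, and $L$ and $R$ are functions of the design. The Berry--Esseen inequality, applied to $W$ given the design, shows that $P(\cE,\,W+L+R\leq x)$ is within $O(n^{-1/2})$ of the left side of \eqref{a_smooth}. Hence
\begin{equation}\label{a_be}
\sup_x\Big|P\big(\sqrt n\{\hat\Delta(U)-\Delta(U)\}\leq x\big)-\Phi\big(x/\sqrt{\Omega_h(U)}\big)\Big|\lesssim\rho .
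\end{equation}

For $U=Y-\tau D$ we have $Eg(X)=0$ and $v_z=\sigma_z^2$, so
\[
\Omega_h(U)-\Omega=\sum_z\Big\{E\big[\pi_z\sigma_z^2(u_z-1/\pi_z)^2\big]+2E\big[\pi_z(\sigma_z^2/\pi_z)(u_z-1/\pi_z)\big]\Big\}.
\]
In the last expectation, we may subtract $\Pi_z(\sigma_z^2/\pi_z)$ from $\sigma_z^2/\pi_z$, because $u_z-1/\pi_z$ is orthogonal to $\mathcal F$. Since $p\leq q$, \eqref{a_approx} applies to $\sigma_z^2/\pi_z$ with exponent $p$. The difference is therefore $O(h^{2q}+h^{q+p})=O(\rho)$. As $\Omega_h(Y-tD)$ is a quadratic in $t$ with bounded coefficients,
\begin{equation}\label{a_var}
\Omega_h(Y-tD)=\Omega+O(\rho+|t-\tau|)\qquad\text{for }|t-\tau|\leq1 .
\end{equation}

\subsubsection{The Ratio}

Put $\delta=1/(\Gamma\sqrt n)$. We may assume $\delta\leq1$. By \eqref{a_dec} and \eqref{a_LR} with $U=D$, we have $\|(\hat\Delta(D)-\Gamma)\one_\cE\|_2\lesssim n^{-1/2}$. Thus $P(\hat\Delta(D)\leq0)\lesssim\delta^2$.

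Note that $\Omega\asymp1$. Let $\tau_x=\tau+x\delta\sqrt\Omega=\tau+x\sqrt{V/n}$ and $U_x=Y-\tau_xD$, so that $\sqrt n\Delta(U_x)=-x\sqrt\Omega$. If $\hat\Delta(D)>0$, then $\hat\tau\leq\tau_x$ is equivalent to $\hat\Delta(U_x)\leq0$. Choose a small constant $c_1$ such that, for $|x|\leq c_1/\delta$, we have $|\tau_x-\tau|\le 1$, the conditional variances of $U_x$ are at least $1/(2B)$, and $\Omega_h(U_x)/\Omega\in[1/2,2]$. For these $x$, \eqref{a_be} and \eqref{a_var} give
\begin{align*}
P(\hat\tau\leq\tau_x)&=\Phi\big(x\sqrt{\Omega/\Omega_h(U_x)}\big)+O(\rho+\delta^2)\\
&=\Phi(x)+O\big((\rho+\delta|x|)|x|e^{-x^2/4}\big)+O(\rho+\delta^2)=\Phi(x)+O(\rho+\delta).
\end{align*}
For $|x|>c_1/\delta$, the same bound follows from monotonicity in $x$ and $\Phi(-c_1/\delta)\lesssim\delta$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm}, Part 2}

Fix an estimator $\tilde\tau$ and let $d^*$ be the restricted supremum in part 2. We bound $d^*$ from below by each term of the rate in turn. Bounding the distribution of an estimator through the Neyman--Pearson lemma is a classical device; see Pfanzagl (1985). The random perturbations below are of the type used by Robins et al.\ (2009).

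\subsubsection{Closeness to the Efficient Score}

The next lemma is a quantitative counterpart of the equality case in the convolution theorem of H\'ajek (1970). For a level $A\geq1$, write $\clip{x}=\max\{-A,\min(x,A)\}$.

\begin{lemma}\label{lem_conv}
Let $dP_\vartheta/dP_0=\exp(\vartheta G-\vartheta^2/2)$ for $|\vartheta|\leq2A$, where $G$ is standard normal under $P_0$. Suppose $|P_\vartheta(T-\vartheta\leq x)-\Phi(x)|\leq\delta$ for all such $\vartheta$ and all $x$. Then $E_0(\clip T-\clip G)^2\leq C_A\delta$, where $C_A$ depends only on $A$.
\end{lemma}

\noindent\emph{Proof.} For $|m|\leq A$,
\[
P_{m-A}(T>m)+P_{m+A}(T\leq m)\leq2\Phi(-A)+2\delta .
\]
With $G$ in place of $T$, the left side equals $2\Phi(-A)$. Subtracting gives
\[
E_0\big[k_m\{\one(G>m)-\one(T>m)\}\big]\leq2\delta,
\]
where
\[
k_m=\frac{dP_{m+A}}{dP_0}-\frac{dP_{m-A}}{dP_0}=2e^{m(G-m)+(m^2-A^2)/2}\sinh\{A(G-m)\}.
\]
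The integrand is nonnegative, since $k_m$ has the sign of $G-m$. Moreover,
\[
|k_m|\geq e^{-A^2/2}\big(1-e^{-2A|G-m|}\big)\geq c_A|\clip G-m| .
\]
The two indicators differ for every $m$ strictly between $\clip T$ and $\clip G$. Integration over $m\in[-A,A]$ yields $(c_A/2)E_0(\clip T-\clip G)^2\leq4A\delta$. \hfill$\square$

\subsubsection{A Family of Laws}

In this part of the proof, the side $h$ of the cubes is free, subject to $1/h$ being an integer and $\nu=n/K\geq1$. Take a nonzero $C^\infty$ function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^r$. Put $\psi_j(x)=\psi((x-x_j)/h)$ and $\Psi=\sum_j\xi_j\psi_j$, where $\xi_j\in\{-1,1\}$. Let $X$ be uniform, let $D=Z$, and let
\begin{equation}\label{a_family}
\pi_1=\frac{1+a\Psi}2,\qquad Y=\frac{\vartheta S}{\sqrt n}+b\Psi(X)+\sigma e,\qquad \sigma^2=1+a'S\Psi(X).
\end{equation}
Here $e$ is an independent standard normal variable, $a'\in\{0,a\}$, and $|\vartheta|\leq2A$. These laws satisfy A.1--A.4 with all units being compliers. The H\"older norm of $\Psi$ of order $t$ is $O(h^{-t})$. Since $p\leq q$, there is thus a constant $c_2\in(0,1/2]$ such that the laws lie in $\cP(1)\subset\cP(\gamma)$ whenever $0\leq a\leq c_2h^q$, $|b|\leq c_2h^s$, and $n$ is large.

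We have $\tau=2\vartheta/\sqrt n$. If $a'=a$, then $\sigma_z^2=2\pi_z$ and $V=4$. If $a'=0$, then $4\leq V\leq4/(1-a^2)$. Consequently $T=\sqrt n\tilde\tau/2$ satisfies, for all $\xi$, $\vartheta$, and $x$,
\begin{equation}\label{a_T}
|P(T-\vartheta\leq x)-\Phi(x)|\leq d^*+C(a-a')^2 .
\end{equation}

Let $\mathsf H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ be the squared Hellinger distance. It is subadditive over independent components, and
\begin{equation}\label{a_hell}
\mathsf H^2(f,f')\leq\int\frac{(f-f')^2}{f+f'}\leq2\mathsf H^2(f,f').
\end{equation}
If a uniform random sign selects one of two densities $f_\pm$, its posterior mean is $(f_+-f_-)/(f_++f_-)$. By \eqref{a_hell}, this has second moment at most $\mathsf H^2(f_+,f_-)$.

Now let the $\xi_j$ be independent uniform signs, and let $\vartheta=0$. The likelihood factors over cubes, so the signs remain independent given the data, and also given the design. Denote their conditional means by $\bar\xi_j$ and $\tilde\xi_j$, respectively. For a unit in $C_j$, changing $\xi_j$ moves the law of $(Z,Y)$ given $X$ by $O(a^2+b^2)$ in $\mathsf H^2$, and the law of $Z$ given $X$ by $O(a^2)$. Therefore
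\begin{equation}\label{a_post}
E[\bar\xi_j^2|X_1,\dots,X_n]\lesssim(a^2+b^2)N_j,\qquad E[\tilde\xi_j^2|X_1,\dots,X_n]\lesssim a^2N_j .
\end{equation}

\subsubsection{Rough Regressions and Rough Scores}

We show that $d^*\gtrsim n^{-2t/(2t+r)}$ for $t=s$ and for $t=q$. Take $1/h=\lceil n^{1/(2t+r)}\rceil$ and $\alpha=c_3h^t$, with a small constant $c_3\leq c_2$. Then $\alpha^2\nu\leq c_3^2$. We use \eqref{a_family} with
\[
\text{(I)}\quad a=a'=0,\ b=\alpha\quad\text{for }t=s;\qquad\qquad
\text{(II)}\quad a=a'=\alpha,\ b=0\quad\text{for }t=q .
\]
For fixed $\xi$, the likelihood ratio of $\vartheta$ against zero is $\exp(\vartheta G-\vartheta^2\mathcal J/2)$, where
\[
G=\frac1{\sqrt n}\sum_i\frac{S_i\{Y_i-b\Psi(X_i)\}}{\sigma_i^2},\qquad \mathcal J=\frac1n\sum_i\sigma_i^{-2}.
\]
In both cases $E[\sigma^{-2}|X]=1$ and $|\sigma^{-2}-1|\leq2\alpha$, so $\|\mathcal J-1\|_2\leq2\alpha/\sqrt n$. Replace $\vartheta$ by $\vartheta/\sqrt{\mathcal J}$ in the outcome equations. Given the design, this is a Gaussian shift of standardized length $|\vartheta||\sqrt{\mathcal J}-1|$, so the law of the sample changes by $O(A\alpha/\sqrt n)$ in total variation. The law at $\vartheta=0$ is unchanged. The new family satisfies the conditions of Lemma \ref{lem_conv} with $G/\sqrt{\mathcal J}$ in place of $G$. Since $E(G-G/\sqrt{\mathcal J})^2\lesssim\alpha^2/n$ at $\vartheta=0$, \eqref{a_T} gives
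\begin{equation}\label{a_close}
E(\clip T-\clip G)^2\leq C_A'\big(d^*+\alpha/\sqrt n\big)\qquad\text{at }\vartheta=0 .
\end{equation}
This holds for each $\xi$, and hence also for random signs. From now on $\vartheta=0$.

It remains to show that no statistic predicts $\clip G$ to better than order $\alpha$. The function $\Psi^2$ does not depend on $\xi$. Hence $G=G_0+\sum_j\xi_jG_j$, where $G_0,G_1,\dots,G_K$ are functions of the data alone. For $j\geq1$ they are
\[
\text{(I)}\quad G_j=-\frac\alpha{\sqrt n}\sum_iS_i\psi_j(X_i),\qquad\qquad
\text{(II)}\quad G_j=-\frac\alpha{\sqrt n}\sum_i\frac{Y_i\psi_j(X_i)}{1-\alpha^2\psi_j(X_i)^2}.
\]
Given $\xi$, these variables and $G-G_0$ are sums of centered i.i.d.\ terms. Computing second and fourth moments, and using $K\leq n$, gives
\[
EG_j^2\asymp\alpha^2/K,\qquad EG_j^4\lesssim\alpha^4/K^2,\qquad E(G-G_0)^4\lesssim\alpha^4,\qquad EG^2=1 .
\]
Draw $\xi'$ from the posterior, independently of $\xi$ given the data, and put $G'=G_0+\sum_j\xi_j'G_j$. Then $(T,G')$ has the same law as $(T,G)$, and $E(G-G')^4\lesssim\alpha^4$. By posterior independence, $|\bar\xi_j|\le1$, and the Cauchy--Schwarz inequality,
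\[
E(G-G')^2=2\sum_{j=1}^KE[(1-\bar\xi_j^2)G_j^2]\geq2\sum_{j=1}^K\Big\{EG_j^2-\big(E\bar\xi_j^2\,EG_j^4\big)^{1/2}\Big\}.
\]
By \eqref{a_post}, $E\bar\xi_j^2\lesssim c_3^2$. For small $c_3$, the right side is thus at least $c\alpha^2$. The event that $|G|$ or $|G'|$ exceeds $A$ has probability at most $2/A^2$. Hence
\[
4E(\clip T-\clip G)^2\geq E(\clip G-\clip{G'})^2\geq c\alpha^2-C\alpha^2/A .
\]
Fix $A$ so large that the right side is at least $c\alpha^2/2$. Since $\alpha\sqrt n\to\infty$, \eqref{a_close} yields $d^*\gtrsim\alpha^2\asymp n^{-2t/(2t+r)}$.

\subsubsection{Confounding at Fine Scales}

Suppose $\kappa=(2q+2s-r)/3$ and $\kappa<2\min(q,s)$. We show that $d^*\gtrsim\rho$. Take $h$ as in Section \ref{sec_est}, $A=1$, $a=c_2h^q$, $a'=0$, and $b=\pm\beta$ with $\beta=c_2h^s$. Let $P_\pm$ be the two laws of the sample at $\vartheta=0$ with random signs. Put
\[
u=\sqrt n\,a\beta\int\psi^2\asymp\rho,\qquad \delta=d^*+a^2+\beta^2+u^2=d^*+o(\rho).
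\]

We first bound the distance between $P_+$ and $P_-$. The design has the same law under both. Given the design, the cubes are independent, and the outcomes in $C_j$ have density
\[
\tfrac12(f_++f_-)\pm\tfrac12\tilde\xi_j(f_+-f_-).
\]
Here $f_\pm$ are normal densities with identity covariance and mean vectors $\pm\beta(\psi_j(X_i))_{i:X_i\in C_j}$. By \eqref{a_hell}, the squared Hellinger distance between these two mixtures is at most $2\tilde\xi_j^2\mathsf H^2(f_+,f_-)\leq2\tilde\xi_j^2\beta^2N_j$. With \eqref{a_post},
\begin{equation}\label{a_H}
\mathsf H^2(P_+,P_-)\lesssim a^2\beta^2\sum_jEN_j^2\lesssim a^2\beta^2n\nu\asymp u^2\nu .
\end{equation}

Next we build a statistic from $T$ that separates the two laws. Write
\[
T_0=\frac1{\sqrt n}\sum_iS_iY_i=G+\Xi,\qquad G=\frac1{\sqrt n}\sum_iS_ie_i,\qquad \Xi=\frac b{\sqrt n}\sum_iS_i\Psi(X_i).
\]
The score $G$ is standard normal and independent of $\Xi$. Since $E[S|X,\xi]=a\Psi(X)$, we have $E_\pm\Xi=\pm u$ and $E_\pm\Xi^2\leq u^2+\beta^2$. Let $F=\clip{T_0}-\clip T$, which is a function of the data alone. Lemma \ref{lem_conv} and \eqref{a_T}, applied for each $\xi$ and each sign of $b$, give
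\[
E_\pm F^2\leq2E_\pm\Xi^2+2E_\pm(\clip G-\clip T)^2\lesssim\delta .
\]
Integrating \eqref{a_T} over $x\in[-1,1]$ gives $E_\pm\clip T=O(\delta)$. The function $y\mapsto E\clip{G+y}$ vanishes at zero, has derivative $2\Phi(1)-1$ there, and has a bounded second derivative. Therefore
\[
E_+F-E_-F=2(2\Phi(1)-1)u+O(\delta).
\]
On the other hand, the Cauchy--Schwarz inequality and \eqref{a_H} give
\[
|E_+F-E_-F|\leq(2E_+F^2+2E_-F^2)^{1/2}\,\mathsf H(P_+,P_-)\lesssim u\sqrt{\nu\delta}.
\]
Thus $u\lesssim\delta+u\sqrt{\nu\delta}$, which forces $\delta\gtrsim\min(u,1/\nu)\asymp\rho$. Hence $d^*\gtrsim\rho$.

\subsubsection{Skewness}

We show that $d^*\gtrsim n^{-1/2}$. For two laws $P_0,P_1$ of the sample, any event $\mathcal A$, and any $k>0$, the Neyman--Pearson lemma gives
\begin{equation}\label{a_np}
P_0(\mathcal A)+kP_1(\mathcal A^c)\geq P_0(dP_0/dP_1<k)+kP_1(dP_0/dP_1\geq k).
\end{equation}
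Let $X$ be uniform, $\pi_1=1/2$, $D=Z$, and $Y=\theta Se$, where $e$ is now an independent standard exponential variable. Then $\tau=2\theta$ and $V=4\theta^2$. Let $P_0$ and $P_1$ correspond to $\theta_0=1$ and $\theta_1=1+n^{-1/2}$. Both belong to $\cP(1)$ for large $n$ and satisfy A.1--A.4. For $\mathcal A=\{\tilde\tau>2\theta_1\}$,
\[
P_0(\mathcal A)\leq\Phi(-1)+d^*,\qquad P_1(\mathcal A^c)\leq\tfrac12+d^* .
\]
The ratio $dP_0/dP_1$ is decreasing in $\mathbb P_n[SY]$. Let $k$ be its value at $\mathbb P_n[SY]=\theta_1$, so that $k=\theta_1^ne^{-\sqrt n}\to e^{-1/2}$. The right side of \eqref{a_np} is then $1-F_n(1)+kF_n(0)$, where $F_n$ is the distribution function of $n^{-1/2}\sum_i(e_i-1)$. The exponential law is nonlattice with skewness two, so the Edgeworth expansion (Feller, 1971, Section XVI.4) reads
\[
F_n(x)=\Phi(x)+\frac{(1-x^2)\Phi'(x)}{3\sqrt n}+o(n^{-1/2}).
\]
It follows that $(1+k)d^*\geq k\Phi'(0)/(3\sqrt n)+o(n^{-1/2})$. Together with the two preceding steps, this proves $d^*\gtrsim\rho$ for every value of $\kappa$ in \eqref{eq_kappa}.

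\subsubsection{A Small Share of Compliers}

It remains to show that $d^*\gtrsim\min\{1,1/(\gamma\sqrt n)\}$. By the last step, we may assume $\gamma\leq1/2$. Put $\gamma_1=\max(\gamma,3/\sqrt n)\leq1/2$. Let $X$, $S$, and $(\chi_1,\chi_2)\in\{-1,1\}^2$ be independent, with $X$ and $S$ uniform, and set
\[
Y=(1+S\chi_1)/2,\qquad D=(1+S\chi_2)/2 .
\]
Then $\Gamma=E\chi_2$, $\tau\Gamma=E\chi_1$, and $\Omega=4\sigma_z^2=E(\chi_1-\tau\chi_2)^2$.

Any such law with $\Gamma>0$ and $|\tau|\leq1$ can be generated under A.1--A.4. Give always-takers with $Y(1)=y$ the mass $P(Y=y,D=1|Z=0)$, and never-takers with $Y(0)=y$ the mass $P(Y=y,D=0|Z=1)$. Give compliers with $Y(d)=y$ the mass $\Gamma\{1+(2d-1)(2y-1)\tau\}/2$. These masses are nonnegative and reproduce the observed law.

Under $P_1$, let $(\chi_1,\chi_2)$ have probabilities $\{1+\gamma_1(\chi_1/2+\chi_2)\}/4$. Then $\Gamma=\gamma_1$, $\tau=1/2$, and $E\chi_1\chi_2=0$. The variable $\chi=(2\chi_1-\chi_2)/\sqrt5$ has mean zero and variance one. Under $P_0$, multiply these probabilities by $1-\chi/\sqrt n$. Direct calculation gives the parameters of $P_0$:
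\[
\Gamma_0=\gamma_1+\frac1{\sqrt{5n}},\qquad \tau_0=\frac12-t_n,\qquad t_n=\frac{\sqrt5}{2\Gamma_0\sqrt n}\leq\frac12,
\]
and $\Omega_0=1+\tau_0^2+O(n^{-1/2})\leq5/4-t_n/2+O(n^{-1/2})$. Both laws belong to $\cP(\gamma)$. For $\mathcal A=\{\tilde\tau>1/2\}$, we have $P_1(\mathcal A^c)\leq1/2+d^*$ and
\[
P_0(\mathcal A)\leq\Phi\Big(-\sqrt{5/(4\Omega_0)}\Big)+d^*\leq\Phi(-1)-ct_n+O(n^{-1/2})+d^* .
\]
The variable $\log(dP_0/dP_1)=\sum_i\log(1-\chi^{(i)}/\sqrt n)$, where $\chi^{(i)}$ is the value of $\chi$ for unit $i$, has mean $1/2+O(n^{-1/2})$ under $P_0$ and $-1/2+O(n^{-1/2})$ under $P_1$. Its variance is $1+O(n^{-1/2})$ under both. By the Berry--Esseen inequality, the right side of \eqref{a_np} with $k=e^{-1/2}$ equals $\Phi(-1)+k/2+O(n^{-1/2})$. Therefore $t_n\lesssim d^*+n^{-1/2}\lesssim d^*$. Since $t_n\asymp\min\{1,1/(\gamma\sqrt n)\}$, the proof is complete. \hfill$\square$

\subsection{Proof of Proposition \ref{prop_first}}

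Lemma \ref{lem_w} and \eqref{a_unif} use only B.1 and B.3, and they give the first claim. For the second, take $U=Y-\tau D$ or $U=D$, and allow constants to depend on $\tau$. The relations \eqref{a_dec} and \eqref{a_LR} use only B.1--B.3. Thus $R=o_p(1)$, and $n^{-1/2}\sum_i\zeta_i=o_p(1)$ because its mean and variance tend to zero.

Given the design, the difference between $W$ and $n^{-1/2}\sum_iS_i\varepsilon_i/\pi_{Z_i}(X_i)$ is centered. Its variance is at most $\max_i|\hat w_i-1/\pi_{Z_i}(X_i)|^2\,\mathbb P_n[v_Z]$, which is $o_p(1)$ by \eqref{a_unif} and $E[Y^2]<\infty$. Hence
\[
\sqrt n\{\hat\Delta(U)-\Delta(U)\}=\frac1{\sqrt n}\sum_i\Big\{\frac{S_i\varepsilon_i}{\pi_{Z_i}(X_i)}+g(X_i)-\Delta(U)\Big\}+o_p(1).
\]
For $U=Y-\tau D$, the summands have variance $\Omega$. Since $\hat\tau-\tau=\hat\Delta(Y-\tau D)/\hat\Delta(D)$ whenever the denominator is nonzero, the central limit theorem and Slutsky's lemma finish the proof. \hfill$\square$

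\subsection{Proof of Proposition \ref{prop_ar}}

Let $U=Y-\tau D$ and $\hat\Omega=\hat\Omega(\tau)$. No step below uses a lower bound on $\Gamma$.

\subsubsection{Accuracy of the Variance Estimator}

On $\cE$, we have $\hat g_z-g_z=-\eta_z+\alpha_z+\beta_z$, where $\alpha_z$ and $\beta_z$ are the least squares fits of $\eta_z(X_i)$ and $\varepsilon_i$ in group $z$. On each cube, they equal $\phi'$ times a bounded matrix times the cube average of $\one(Z_i=z)\phi_i\eta_z(X_i)$ or $\one(Z_i=z)\phi_i\varepsilon_i$, respectively. Both averages are centered given the cube memberships. By B.4, the suprema of $|\alpha_z|\one_\cE$ and $|\beta_z|\one_\cE$ over a cube therefore have $L^4$ norms $O(h^s\nu^{-1/2})=O(\rho)$ and $O(\nu^{-1/2})$.

Expand the squares in $\hat\Omega$. The following bounds hold in $L^2$ after multiplication by $\one_\cE$.
\begin{itemize}
\item The leading part $\mathbb P_n[\hat w^2\varepsilon^2+g^2]$ equals $\hat\sigma^2+\Var g(X)+O(n^{-1/2})$. By \eqref{a_sig} and \eqref{a_var}, this is $\Omega+O(\rho)$.
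\item Terms that are quadratic in $(\eta_z,\alpha_z,\beta_z)_{z=0,1}$ are $O(h^{2s}+1/\nu)$. Terms that are linear in $\alpha_z$ are $O(\rho)$ by H\"older's inequality.
\item $\mathbb P_n[\hat w^2\varepsilon\eta_Z]$ and $\mathbb P_n[g\beta_z]$ are averages of the $\varepsilon_i$ with bounded coefficients determined by the design. They are $O(n^{-1/2})$.
\item $\mathbb P_n[g\eta_z]$ is within $O(n^{-1/2})$ of its mean. By orthogonality and \eqref{a_approx}, this mean is $E[\pi_z\{g/\pi_z-\Pi_z(g/\pi_z)\}\eta_z]=O(h^{\min(q,s)+s})=O(\rho)$.
\item $\mathbb P_n[\hat w^2\varepsilon\beta_Z]$ is a sum over $j$ and $z$, with weights $N_j/n$, of bounded bilinear forms in the cube averages of $\one(Z_i=z)\hat w_i^2\phi_i\varepsilon_i$ and $\one(Z_i=z)\phi_i\varepsilon_i$. Each average has $L^4$ norm $O(\nu^{-1/2})$ given the design, so the term is $O(1/\nu)$.
\end{itemize}
Hence
\begin{equation}\label{a_Om}
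\|(\hat\Omega-\Omega)\one_\cE\|_2\lesssim\rho .
\end{equation}

\subsubsection{Coverage}

We use Theorem 2.1 of Chen and Shao (2007) in the following form. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent, and let $W_i$ be centered functions of $\varepsilon_i$ whose variances sum to one. Let $\Theta$ be a function of all the $\varepsilon_i$, and let $\Theta_i$ be a function of all but the $i$th. Then, for an absolute constant $C$,
\[
\sup_y\Big|P\Big(\sum_iW_i+\Theta\leq y\Big)-\Phi(y)\Big|\leq C\Big\{\sum_iE|W_i|^3+E\Big|\Theta\sum_iW_i\Big|+\sum_iE|W_i(\Theta-\Theta_i)|\Big\}.
\]
Let $\tilde\Omega=\max(\hat\Omega,\Omega/2)$. By \eqref{a_Om}, $P(\tilde\Omega\neq\hat\Omega)\lesssim\rho$. Apply the inequality given a design in $\cE$, with
\[
W_i=\frac{S_i\hat w_i\varepsilon_i}{\sqrt n\hat\sigma},\qquad \Theta=-\frac{x(\tilde\Omega^{1/2}-\Omega^{1/2})}{\hat\sigma},
\]
and with $\Theta_i$ obtained from $\Theta$ by setting $\varepsilon_i=0$. The first term of the bound is $O(n^{-1/2})$. By \eqref{a_Om}, the second has expectation $O(x\rho)$ over $\cE$.

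For the third term, write $\hat\Omega=\mathbf U'\mathbf M\mathbf U/n$ with $\mathbf U=(U_1,\dots,U_n)'$. The symmetric matrix $\mathbf M$ depends only on the design. Its operator norm is bounded on $\cE$, because the weights and the inverse Gram matrices of the cubes are bounded. Setting $\varepsilon_i=0$ lowers $\hat\Omega$ by $\{2\varepsilon_i(\mathbf{MU})_i-\mathbf M_{ii}\varepsilon_i^2\}/n$. The square root is Lipschitz on $[\Omega/2,\infty)$, so the third term is at most a constant times
\[
xn^{-3/2}\sum_iE\big[\varepsilon_i^4+(\mathbf{MU})_i^2+|\varepsilon_i|^3\,\big|\,\text{design}\big]\lesssim xn^{-1/2}.
\]

Since $\Delta(U)=0$, we obtain from \eqref{a_dec}, \eqref{a_smooth}, and \eqref{a_var} that
\begin{align*}
P\big(\sqrt n\hat\Delta(U)\leq x\hat\Omega^{1/2}\big)
&=E\Big[\one_\cE\Phi\Big(\frac{x\sqrt\Omega-L-R}{\hat\sigma}\Big)\Big]+O((1+x)\rho)\\
&=\Phi(x)+O((1+x)\rho).
\end{align*}
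The class $\cP(\gamma)$ is invariant under $Y\mapsto-Y$, so the same holds for $-\hat\Delta(U)$. The two one-sided statements give the claim. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics}, 113:231--263.

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics}, 20:46--63.

Cattaneo, M. D., Jansson, M., and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies}, 86:1095--1122.

Chan, K. C. G., Yam, S. C. P., and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{Journal of the Royal Statistical Society B}, 78:673--700.

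Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli}, 13:581--599.

Chernozhukov, V., Newey, W. K., and Singh, R. (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. \emph{Biometrika}, 110:257--264.

Dalalyan, A. S., Golubev, G. K., and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Annals of Statistics}, 34:169--201.

Donald, S. G., Hsu, Y.-C., and Lieli, R. P. (2014). Testing the unconfoundedness assumption via inverse probability weighted estimators of (L)ATT. \emph{Journal of Business \& Economic Statistics}, 32:395--415.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Volume II, 2nd edition. Wiley.

Fr\"olich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. \emph{Journal of Econometrics}, 139:35--75.

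H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 14:323--330.

Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Heiler, P. (2020). Efficient covariate balancing for the local average treatment effect. arXiv:2007.04346.

Hirano, K., Imbens, G. W., and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica}, 71:1161--1189.

Imai, K. and Ratkovic, M. (2014). Covariate balancing propensity score. \emph{Journal of the Royal Statistical Society B}, 76:243--263.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62:467--475.

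Imbens, G. W., Newey, W. K., and Ridder, G. (2005). Mean-square-error calculations for average treatment effects. Working paper.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Transactions on Information Theory}, 66:4392--4418.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pfanzagl, J. (1985). \emph{Asymptotic Expansions for General Statistical Models}. With the assistance of W. Wefelmeyer. Springer.

Qiu, H. (2025). Model-agnostic bounds for augmented inverse probability weighted estimators' Wald-confidence interval coverage in randomized controlled trials. arXiv:2512.18898.

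Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321.

Schucany, W. R., Gray, H. L., and Owen, D. B. (1971). On bias reduction in estimation. \emph{Journal of the American Statistical Association}, 66:524--533.

Shi, Z., Bhattacharjee, C., Balasubramanian, K., and Polonik, W. (2024). Gaussian and bootstrap approximation for matching-based average treatment effect estimators. arXiv:2412.17181.

S{\l}oczy\'nski, T., Uysal, S. D., and Wooldridge, J. M. (2022). Abadie's kappa and weighting estimators of the local average treatment effect. arXiv:2204.07672.

Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. \emph{Annals of Statistics}, 47:965--993.

\endgroup
\end{document}
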